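# A Polynomial Lower Bound for Solving Random Assignment Problems by Relaxation

Claude

*Autonomous unpublished manuscript*

The relaxation algorithm of Hung and Rom solves an assignment problem in cycles, each of which may enforce many column constraints. This paper shows that the number of cycles grows at least as a power of $n$ on random problems. The costs are independent, and are either all exponential or all uniform on $[0,1]$. As in the code that Hung and Rom tested, the over-assigned columns form a collective root and keep their initial prices. With probability tending to 1, every possible run then has more than $n^{1/110}$ cycles. The bound holds however the enforced columns are selected, even with unlimited computation and advance knowledge of the optimal solution. The exponent has not been optimized.

---

AUGMENTING along several paths at once is a standard way to speed up a matching algorithm. Hung and Rom [9] applied it to the assignment problem

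$$\text{(AP)}\qquad \text{Min } \sum_i\sum_j c_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1,\qquad j=1,\dots,n, \tag{1}$$

$$\sum_j x_{ij}=1,\qquad i=1,\dots,n,\qquad x\ge 0. \tag{2}$$

Their algorithm relaxes (1) and starts with every row in its cheapest column. A cycle computes a shortest path basis, and then fills empty columns along alternating paths that do not overlap. On random problems with $n=100$, fewer than five cycles were needed on average. One may therefore hope that a good choice of paths would solve a random problem in a logarithmic number of cycles. We show that no choice does.

To state the result, regard a solution of (2) in integers as an *assignment* $x$ of rows to columns. As in [9], $J_0$, $J_1$ and $J_2$ are the sets of columns holding no row, one row and several rows. A price vector $v$ *fits* $x$ if, for every row $i$, the column $x(i)$ maximizes $v_j-c_{ij}$. A *schedule* of $T$ cycles consists of assignments $x^0,\dots,x^T$ and prices $0\le v^1\le\dots\le v^T$ with the following properties.

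- **(S1)** $x^0$ puts every row in its cheapest column, and $x^T$ is the first permutation in the sequence.
- **(S2)** $v^t$ fits both $x^{t-1}$ and $x^t$, and is zero on the $J_2$ columns of $x^{t-1}$.
- **(S3)** $x^t$ arises from $x^{t-1}$ by shifting rows along alternating paths. Each path takes a row out of a $J_2$ column, passes through $J_1$ columns, and ends in a $J_0$ column. The paths are disjoint except for their initial columns, and no column is emptied.

Every run of the algorithm with a collective root is a schedule (Section III). We prove that, with probability tending to 1, a random problem has no schedule of $n^{1/110}$ or fewer cycles (Theorem 2).

Multiple augmentations also underlie the parallel algorithms of Balas et al. [1] and Bertsekas and Castañon [2]. For matching without costs, Motwani [14] showed that $O(\log n)$ phases suffice on random graphs of at least logarithmic average degree. Hard instances have been constructed by Machol and Wien [12] for the Hungarian method, and recently by Konrad et al. [11] for an auction algorithm. We know of no published lower bound on the number of cycles for random costs.

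The closest work in method concerns random optimal bases. Conditioning on such a basis was used by Dyer, Frieze and McDiarmid [4] and by Frieze and Sorkin [6]. Mordant [13] recently found an exact density for the shortest path dual solution of AP, and compared it with a law in which the price gaps are independent exponentials. Section I adapts his change of variables to a relaxed problem. Those papers study an optimal solution, whereas we must control all sequences of relaxed solutions simultaneously.

The argument is a count of empty columns. We single out $K$ surplus assignments that are expensive to remove. A surplus row can leave its column only after the general level of prices passes a threshold belonging to that row. If the level overshoots the threshold, an empty column is needed to hold down the price of the row's alternative. When there are few cycles, almost every threshold is overshot, and some rows have two thresholds overshot together. More than $K$ empty columns are then needed, but in effect only $K$ are available.

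## I. BASIS STRUCTURE OF A RANDOM RELAXED PROBLEM

Until the end of Section II, the $c_{ij}$ are independent exponentials of mean 1. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Logarithms are natural, and $\tilde O$ omits fixed powers of $\log n$. We discard the null event that some cycle of cells has alternating cost sum zero. Put

$$K=\lceil n^{1/54}\rceil,\qquad N=n-K,\qquad T_0=\lceil n^{1/110}\rceil,\qquad L=\frac{\log^3 n}{n},$$

$$\gamma=K^{-1/2},\qquad \eta=\frac1{nK},\qquad M=\lceil \gamma n/K\rceil,\qquad \rho=\lceil K^4\log^5 n\rceil,\qquad B=K^8\log^{14}n .$$

Note that $\sqrt K/T_0$ grows as a positive power of $n$. A cell is *cheap* if its cost is at most $L$.

REMARK 1. *W.h.p. the following statements hold.*

*(a) Every row and column has at most $\log^4 n$ cheap cells. Every row has a cost at most $L/2$ among the first $N$ columns. No column is the cheapest for more than $\log n$ rows.*

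*(b) In every schedule, all prices are at most $L/2$ and all assigned cells are cheap.*

*Proof.* Part (a) follows from binomial tail bounds. For (b) we use an expansion argument of the kind found in [6]. Let $\mu=15(\log n)/n$. Except with probability $2\sum_{a\ge1}n^{3a}e^{-\mu an/3}=o(1)$, any $a\le n/3$ rows have costs at most $\mu$ in at least $2a$ columns, and the same is true with rows and columns interchanged.

The vector $v^T$ fits a permutation. If row $i$ is assigned there to $j$, and $c_{ij'}\le\mu$, then $v^T_{j'}\le v^T_j+\mu$. By repeated doubling, more than half of the prices are within $\mu\lceil\log_2n\rceil$ of the smallest, and more than half are within that distance of the largest. The smallest is 0 by (S2). Hence $v^t\le v^T\le L/2$. By (a), every assigned cell then costs at most $L$. ∎

All schedules will be compared with one *reference basis*. Delete the last $K$ columns. Assign the $n$ rows to the $N$ retained columns at minimum cost, subject to leaving none of them empty. The solution is almost surely unique. The column $h(i)$ that it gives to row $i$ is the *home* of $i$.

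By duality, some nonnegative price vector fits $h$ and is zero on every column with several rows. The nonnegative vectors fitting $h$ are closed under coordinatewise minimum. Let $w$ be the least one, and put $p_i=w_{h(i)}-c_{i,h(i)}$. Thus

$$w_j-c_{ij}\le p_i \tag{3}$$

for all retained $j$. A cell is *tight* if equality holds, and *loose* otherwise.

From any column with $w_j>0$, one can reach a column of price zero by repeatedly passing to another tight column of the current column's row. Otherwise the prices of all reachable columns could be lowered. Almost surely, therefore, the row of a column $j$ with $w_j>0$ has exactly one other tight column, the *parent* of $j$, and the remaining rows are tight only at home.

Regard each row with two tight columns as an arc joining them. This defines a forest $F$ on the columns. Each tree contains exactly one *zero column*, that is, a column with $w_j=0$. We add the deleted columns as isolated zero columns. The distance between two columns always means the number of arcs between them in $F$, and is infinite for different trees.

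We use the following terms.

- Rows that share their home with another row are *special*, and those with a common home form a *group*. The group sizes $b$ satisfy $\sum(b-1)=K$, so there are at most $2K$ special rows. All other rows are *ordinary*.
- $Z$ is the number of retained zero columns. A zero column is *idle* if it is isolated in $F$ and is the home of exactly one row.
- $Q$ is the set of the $n-\lceil\gamma n\rceil$ retained columns of highest price. Row $i$ is *wide* if $p_i<w_j$ for all $j\in Q$.

Write $H(p)=\sum_{j\le N}(w_j-p)_+$.

REMARK 2. *Fix the homes, the set of columns of positive price, and acyclic parents. The joint density of the positive $w_j$ and all the $p_i$ is*

$$\prod_i e^{-H(p_i)} \tag{4}$$

*on the set where each $p_i$ is below the prices of the tight columns of row $i$. Given the reference basis, the loose cells in retained columns have costs*

$$c_{ij}=(w_j-p_i)_++E_{ij}. \tag{5}$$

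*The $E_{ij}$ and the costs in deleted columns are independent exponentials of mean 1.*

*Proof.* The tight costs and the variables $(w,p)$ determine each other by integer linear maps, so the Jacobian is $\pm1$. The proposed data form the reference basis exactly when the other cells satisfy (3). Indeed, complementary slackness then makes $h$ optimal, and the chains of parents make $w$ least. A tight cell contributes the density $e^{-(w_j-p_i)}$. Any other cell contributes the probability $e^{-(w_j-p_i)_+}$. This gives (4), and lack of memory gives (5). ∎

THEOREM 1. *W.h.p. the reference basis has the following properties.*

*(a) $Z\le10\sqrt{nK}$, and only $\tilde O(K)$ zero columns are not idle.*

*(b) No row with $p_i<0$ has a cheap cell in a deleted column. Consequently (3) holds in all $n$ columns, and a row whose home has price zero has its minimum cost at home.*

*(c) At most $B$ columns lie within distance $4\rho$ of any column.*

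*(d) Every path of $\rho$ arcs in $F$ contains at least $\rho\gamma/(8\log^3n)$ wide rows.*

*Proof.* We first dominate (4) by a simpler law. Fix $Z$ and let $A=N-Z$. Number the retained columns so that $w_1>\dots>w_A>0=w_{A+1}$. Put $g_a=w_a-w_{a+1}$ and $\pi_j=e^{-H(w_j)}$.

Enlarge the measure (4) by allowing the parents to form cycles and loops. The row of a column $j\le A$ then has total weight

$$\int_{-\infty}^{w_j}\bigl|\{j':w_{j'}>p\}\bigr|\,e^{-H(p)}\,dp=\pi_j .$$

Each of the other $Z+K$ rows has weight $\pi_{A+1}/N$. The product over all rows is

$$N^{-(Z+K)}\exp\Bigl(-\sum_{a\le A}a(n-a)g_a\Bigr).$$

Let $S$ be the number of maps of $Z+K$ rows onto $Z$ columns. Integrating over the gaps and summing over labels gives the total mass

$$\frac{N!}{Z!}\,\frac{n!}{(Z+K)!}\,\frac{S}{N^{Z+K}}\prod_{a\le A}\frac1{a(n-a)}=\frac{n}{Z+K}\cdot\binom NZ\frac{S}{N^{Z+K}} . \tag{6}$$

The factor after the dot is the probability that $Z+K$ balls thrown into $N$ boxes occupy exactly $Z$ boxes. Hence (6) is at most $n$.

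Suppose $Z>10\sqrt{nK}$, and consider the second half of the first $\lceil10\sqrt{nK}\rceil$ throws. As long as there have been at most $K$ repetitions, each of these throws repeats a box with probability at least $3\sqrt{K/n}$. A binomial tail bound shows that (6) is at most $ne^{-K}$. This proves the bound on $Z$, which we now assume.

After normalization, the enlarged measure has a product form. The gaps $g_a$ are independent exponentials of rates $a(n-a)$. Given $w$, the rows are independent, and column $j\le A$ chooses the parent $j'$ with probability

$$P_{jj'}=\frac1{\pi_j}\int_{-\infty}^{\min(w_j,w_{j'})}e^{-H(p)}\,dp. \tag{7}$$

Put $P_{jj'}=0$ for $j>A$. The masses (6) sum to at most $n^2$. It therefore suffices to prove a property of the basis under this law with failure probability $O(n^{-3})$.

We have $H(w_j)=\sum_{a<j}ag_a$, and $ag_a$ is exponential of rate $n-a$. Thus $\pi_2,\dots,\pi_{A+1}$ are distributed as the $A$ largest of $n-1$ independent uniform variables. Since $n-A\ge K$, binomial tail bounds allow us to assume

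$$\pi_j\ge\frac{n-j+1}{2n}\quad(j\le N),\qquad \pi_{A+1}\le\frac{2(Z+K)}n . \tag{8}$$

We may also assume that every gap is at most $(\log^2n)/3$ times its mean, which gives $w_1\le L$.

By (8), the average of $1/\pi_j$ over any initial segment of columns is at most $\Lambda=3\log n$. Summation in (7) gives $\sum_j\pi_jP_{jj'}\le\pi_{j'}$ and $\sum_jP_{jj'}\le\Lambda\pi_{j'}$. Hence

$$\sum_j(P^s)_{jj'}\le\Lambda\pi_{j'}\le\Lambda\qquad(s\ge1). \tag{9}$$

(a) The number of columns whose parent is a zero column is a sum of independent indicators. Its mean is at most $Z\Lambda\pi_{A+1}=O(K\log n)$, so it is at most $K\log^2n$ with the required probability. At most $2K$ other zero columns are not idle.

(b) The row of a column $j\le A$ has $p_i<0$ with probability $\pi_{A+1}/\pi_j$. These events are independent, and their probabilities sum to at most $2(Z+K)\Lambda$. So w.h.p., under the original law, only $\tilde O(\sqrt{nK})$ rows have $p_i<0$. The chance that one of them has a cheap cell in a deleted column is $\tilde O(\sqrt{nK}\,KL)=o(1)$. The consequences follow because $p_i\ge-L/2$ by Remark 1(a).

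(c) Let $r=8\rho$. Let $Y$ count the columns that reach a given column $a$ in at most $r$ parent steps. Expand $\mathbf E\,Y^m$ as a sum over $m$ starting columns, and reveal their routes to $a$ in turn. The first $l-1$ routes, together with $a$, cover at most $lr$ columns. The next route must enter this set within $r$ steps, and until then it uses unrevealed parents. By (9), the expected number of starting columns that do so is at most $lr(1+r\Lambda)$. Thus

$$\mathbf E\,Y^m\le m!\,\bigl(r(1+r\Lambda)\bigr)^m .$$

Take $m=\lceil\log n\rceil$. Markov's inequality gives $Y\le r(1+r\Lambda)\log^2n\le B$ for all $a$, with the required probability. In $F$, all columns within distance $4\rho$ of a column $j$ reach a common column in at most $8\rho$ steps. That column is the ancestor $4\rho$ steps above $j$, or the zero column if it comes first.

(d) Given $w$ and the parents, the $p_i$ are independent, with densities proportional to the integrands in (7). Each of those integrals is at most $w_1+1/N\le2L$. Let $p^*=\min_{j\in Q}w_j$. By (8),

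$$\int_{-\infty}^{p^*}e^{-H(p)}\,dp\ge \frac{e^{-H(p^*)}}{n}\ge\frac{\gamma}{2n}.$$

So the rows are wide independently, each with probability at least $\gamma/(4\log^3n)$. A forest has at most $n^2$ paths, and Chernoff's bound completes the proof. ∎

## II. THE LOWER BOUND

We now assume the conclusions of Remark 1 and Theorem 1. Whenever a probability is calculated, we condition only on the reference basis and on the cells named, so that Remark 2 applies to the others.

### 1. Raised Sets

For a vector $z$, write $m_i(z)=\max_j(z_j-c_{ij})$. Its *raised set* is $\{j:z_j>w_j\}$. Let $R$ be a set of ordinary rows. Call $z$ *$R$-admissible* if

1. the home of no row of $R$ is raised, and
2. every ordinary row $i\notin R$ with $m_i(z)>p_i$ attains its maximum in at least two columns.

When $R$ is empty we say simply *admissible*. Subtracting a nonnegative constant from $z$ preserves both conditions. Maxima attained twice are familiar from tropical linear algebra [5]. The counting by small witness sets below is in the spirit of Clarkson [3].

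LEMMA 1. *Suppose $z^1,\dots,z^r$ are $R$-admissible, and each raises a column that none of the others raises. Then $r\le2K$. Moreover, the $R$-admissible vectors have at most $(n+1)^{2K}$ different raised sets.*

*Proof.* Subtract small positive constants from the vectors, leaving their raised sets unchanged, so that no two agree in any coordinate or in any $m_i$. Give each column raised by some vector the color $a$ that maximizes $z^a_j$. All $r$ colors occur. Give each ordinary row $i\notin R$ with $\max_am_i(z^a)>p_i$ the color $a$ that maximizes $m_i(z^a)$.

A row of color $a$ attains $m_i(z^a)$ in two columns. Both are raised, by (3), and both have color $a$. Join them by an edge. These edges contain no cycle, since a cycle would have alternating cost sum zero. Each color therefore has more columns than rows, and the colored columns outnumber the colored rows by at least $r$.

On the other hand, all but at most $2K$ columns are homes of ordinary rows. If such a home is raised by $z^a$, then its row $i$ is outside $R$ and has $m_i(z^a)>p_i$, so it is colored. Hence $r\le2K$.

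Now let $D$ be a raised set. Choose a minimal set $Y$ of columns outside $D$ that meets every raised set not contained in $D$. By minimality, each $y\in Y$ is the only member of $Y$ in some raised set. The first part gives $|Y|\le2K$. Finally, $Y$ determines $D$, which is the union of all raised sets that avoid $Y$. ∎

Call an admissible vector *thin* if it raises fewer than $M$ columns of $Q$, and *thick* otherwise. Call a column *exceptional* if it lies outside $Q$ or is raised by some thin vector. This notion depends only on the reference basis and the ordinary rows.

Take a minimal family of thin vectors that raises every column raised by any thin vector. By Lemma 1 it has at most $2K$ members. Therefore the number of exceptional columns is at most

$$\lceil\gamma n\rceil+2KM\le4\gamma n. \tag{10}$$

LEMMA 2. *W.h.p. there is no thick vector $z$ for which $m_i(z)<p_i-\eta$ on all rows of a path of $\rho$ arcs in $F$.*

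*Proof.* Fix a path, let $R$ be its set of rows, and reveal all rows outside $R$. A vector as described is $R$-admissible. Its raised set therefore belongs to a family of at most $(n+1)^{2K}$ sets, and this family is determined by what has been revealed.

Let $i\in R$ be wide and let $j\in Q$ be raised. Then $c_{ij}>w_j-p_i+\eta$. This is impossible for a tight cell, and for a loose cell it means $E_{ij}>\eta$. By Theorem 1(d), a given set with at least $M$ columns in $Q$ satisfies all these conditions with probability at most

$$\exp\Bigl(-\frac{\eta M\rho\gamma}{8\log^3n}\Bigr)\le\exp\Bigl(-\frac{K\log^2n}{8}\Bigr).$$

Summing over the family and over at most $n^2$ paths gives $o(1)$. ∎

We assume the conclusion of Lemma 2 from now on.

### 2. The Level of a Cycle

Consider cycle $t$ of any schedule. In this subsection $J_0,J_1,J_2$ refer to $x^{t-1}$. Among the vectors $z$ that fit $x^{t-1}$, satisfy $0\le z\le v^t$, and equal $v^t$ on $J_0$, let $z^t$ have the least sum.

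The vector $z^t$ is admissible. To see this, let row $i$ be assigned to column $j$. If $z^t_j=0$, then $m_i(z^t)=-c_{ij}\le p_i$ by (3). If $z^t_j>0$, then $j\in J_1$, and the row attains its maximum twice, because otherwise $z^t_j$ could be lowered.

Define the *level* $\lambda_t$ to be the $M$-th largest of the numbers $z^t_j-w_j$, $j\in Q$, or 0 if that number is negative. The cycle is *active* if $\lambda_t>2\eta$. In an active cycle, column $j$ is *low* if

$$v^t_j<w_j+\lambda_t-2\eta .$$

A row is *low* if $x^{t-1}$ assigns it to a low column.

LEMMA 3. *(a) If a row enters a nonexceptional column $j$ in cycle $t$, then $v^t_j-w_j\le\lambda_t$.*

*(b) In an active cycle, the tight columns of a low row are low. Every path of $F$ made of low rows has fewer than $\rho$ arcs.*

*(c) In an active cycle there is a set of at most $K$ columns, called centers, with the following property. Every column of $J_0$, and every low column that is not idle, is within distance $\rho$ of a center or of a zero column that is not idle.*

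*Proof.* (a) Suppose a row moves from $j'$ to $j''$. Both columns attain its maximum under $v^t$, and $j'$ attains it under $z^t$. Hence $z^t_{j'}-v^t_{j'}\ge z^t_{j''}-v^t_{j''}$. Following the alternating path from $j$ to its end in $J_0$ gives $z^t_j=v^t_j$. The vector $z^t-\lambda_t$ is thin, so it does not raise $j$.

(b) By (3), a low row satisfies $m_i(v^t)<p_i+\lambda_t-2\eta$. Its tight columns are therefore low. The vector $z=z^t-\lambda_t+\eta$ is thick, and $m_i(z)<p_i-\eta$ on all low rows. Apply Lemma 2.

(c) Let $D$ be the set of low columns and $U$ the set of low rows. Let $s$ be the number of empty columns outside $D$. By (S2), every column of $J_2$ is low. Counting rows outside $U$ gives $|U|=|D|+s$.

Let $d$ be the number of retained zero columns in $D$. A low row that is not an arc of $F$ has its home among these columns, so there are at most $d+K$ such rows. The other low rows form a forest on $D$. The number of its components is at most

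$$|D|-(|U|-d-K)=d+K-s .$$

Exactly $d$ components contain a retained zero column. Take one center in each of the others, and also take the $s$ empty columns outside $D$ as centers.

By (b), every component has diameter less than $\rho$. An idle column is isolated in $F$. It is also never empty, by Theorem 1(b) and (S3). The assertion follows. ∎

### 3. A Short Schedule Blocks Many Cells

Call a schedule *short* if $T\le T_0$. A *trial cell* is a loose cell $(i,j)$ with $i$ special, $j$ retained and $E_{ij}\le L$. Its column is a *trial column*. W.h.p. there are $\tilde O(K)$ trial cells. By Remark 1 and Theorem 1(b), a special row starts at home, and is always assigned either to its home or to a trial cell.

Suppose that, at the start of cycle $t$, the special row $i$ is at home and its home is in $J_2$. Then $m_i(v^t)=p_i<0$. For each of its trial cells, (5) gives

$$v^t_j\le w_j+E_{ij}, \tag{11}$$

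with equality if the row moves to $j$ in this cycle. In that case we call $(i,j)$ a *departure cell*.

Under the same supposition, we say that the trial cell $(i,j)$ is *blocked* in cycle $t$ if $E_{ij}<\lambda_t-2\eta$. The cycle is then active, and column $j$ is low by (11).

LEMMA 4. *W.h.p. every short schedule blocks more than $K$ different trial cells.*

*Proof.* Condition on the reference basis and the ordinary rows. We first record three facts about the values $E_{ij}$ of the special rows. Each holds w.h.p., and none refers to a schedule.

First, at most $\sqrt K\log^4n$ trial cells lie in exceptional columns. By (10), their expected number is at most $2K\cdot4\gamma n\cdot L=8\sqrt K\log^3n$.

Second, no interval of length $2\eta$ contains the values of more than $\log^2n$ trial cells. A fixed interval of length $4\eta$ contains at most 8 on average, and it suffices to check $\tilde O(K)$ such intervals.

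For the third fact, divide $[0,1/(n\log n)]$ into $4T_0$ *slots* of equal length $\delta$. Say that a group is *caught* in a slot if none of its values lies below the slot and one of its rows has two values in the slot. A group has at most $\log n$ rows, by Remark 1(a). It is therefore caught in a given slot with probability at least $e^{-1}(n\delta)^2/3$. There are at least $K/\log n$ groups, and they are independent. By Chernoff's bound, every slot catches at least $K/(320\,T_0^2\log^3n)$ groups.

Now take a short schedule. No row ever enters a $J_2$ column, and each such column eventually holds one row. A group of size $b$ therefore has at least $b-1$ departure cells, in different rows. In all there are at least $K$ departure cells.

Consider a departure cell of cycle $t$ in a nonexceptional column. By (11) and Lemma 3(a), $E_{ij}\le\lambda_t$. So the cell is blocked unless $E_{ij}\in[\lambda_t-2\eta,\lambda_t]$. The number of blocked departure cells is thus at least

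$$K-\sqrt K\log^4n-T_0\log^2n .$$

Call a slot $[a,a+\delta]$ *clear* if no level lies in $[a,a+\delta+2\eta]$. Since $2\eta<\delta$, each level spoils at most two slots. At least $2T_0$ slots are clear.

Take a group that is caught in a clear slot $[a,a+\delta]$ and has no trial cell in an exceptional column. Let $t$ be the cycle of its first departure. Then $\lambda_t\ge a$, and hence $\lambda_t>a+\delta+2\eta$. All rows of the group are at home at the start of cycle $t$, so one of them has two blocked cells. At least one of the two is not a departure cell.

The total number of blocked cells is therefore at least

$$K-2\sqrt K\log^4n-T_0\log^2n+\frac{K}{160\,T_0\log^3n}.$$

This exceeds $K$ for large $n$. ∎

### 4. Few Cells Can Be Blocked

LEMMA 5. *W.h.p. no short schedule blocks more than $K$ different trial cells.*

*Proof.* We show that such a schedule would force a set of cheap cells to cluster in $F$, and that w.h.p. no set clusters in this way. A *link* is a cheap loose cell $(i,j)$ of an ordinary row. Its two *points* are its column $j$ and its home $h(i)$.

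**Step 1. The trial cells are far apart.**

The *zone* of column $j$ consists of

- the columns within distance $2\rho$ of $j$, and
- the columns within distance $2\rho$ of the home of a link whose column is within distance $\rho$ of $j$.

By Remark 1(a) and Theorem 1(c), each zone has $\tilde O(B^2)$ columns, and each column lies in $\tilde O(B^2)$ zones. Call $j$ *looped* if some link has both points within distance $2\rho$ of $j$. Given the reference basis, this has probability at most $B^2L$.

The zone of a trial cell is the zone of its column. Given the reference basis and the ordinary rows, the loose cells of special rows are trial cells independently, each with probability at most $L$. We obtain the following expected numbers.

- Pairs of trial cells whose zones meet: $\tilde O(K^2nB^4L^2)=\tilde O(K^{34}/n)$.
- Trial cells whose zone contains a zero column: $\tilde O(K\sqrt{nK}\,B^2L)=\tilde O(K^{35/2}/\sqrt n)$.
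- Trial cells in looped columns: $O(KnB^2L^2)=\tilde O(K^{17}/n)$.

All three tend to zero, so we assume that none of these configurations occurs.

Call a column *exposed* if it is within distance $\rho$ of a trial column. The *anchors* are the trial columns, the zero columns that are not idle, and the homes of links in exposed columns. There are $\tilde O(KB)$ anchors. Every column in the zone of a trial cell is within distance $2\rho$ of an anchor.

We also assume that only $\tilde O(K)$ links have both points idle. This holds w.h.p., since their expected number is at most $Z^2L$.

**Step 2. Tracing a low column.**

Suppose a short schedule blocks more than $K$ cells. Fix the centers given by Lemma 3(c) for its first active cycle. The set $J_0$ only shrinks. So in every active cycle, each empty column is within distance $\rho$ of one of these centers or of a zero column that is not idle.

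Let $q$ be the number of centers lying in the zone of no trial cell. Let $m$ be the number of blocked cells whose zones contain no center. The zones are disjoint, so at most $K-q$ of them contain centers. Hence

$$m>q. \tag{12}$$

In an active cycle $t$, the *trace* from a low column proceeds as follows, using the assignment $x^{t-1}$.

1. Stop if the current column is empty, holds a special row, or is a zero column that is not idle.
2. Otherwise choose a row $i$ in the current column $j$. If $i$ is an arc of $F$ incident with $j$, cross it and repeat.
3. If it is not, stop *at the link* $(i,j)$.

An idle column can occur only at the start of a trace, and we shall start there only when its own row is elsewhere. So the cell in rule 3 is indeed a link.

By Lemma 3(b), the trace stays in low columns. It never recrosses the arc it has just used, because that row is assigned to the preceding column. It therefore stops after fewer than $\rho$ arcs.

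To *expand* a link $(i,j)$ found in cycle $t$, start a trace in cycle $t$ from each tight column of $i$. These columns are low. If $i$ is an arc, neither trace crosses it, since $i$ is assigned to $j$. The two traces and $i$ then form a path of low rows, and the traces stop in different columns. In every case, the traces stop within distance $\rho$ of $h(i)$.

**Step 3. Constructing a set of links.**

Take one of the $m$ blocked cells, with column $j$, and a cycle in which it is blocked. Trace from $j$. The trace cannot stop by rule 1, for the following reasons.

- An empty column would put a center or a zero column in the zone.
- The zone contains no zero column.
- A column of positive price holding a special row is a trial column. The only trial column in the zone is $j$, and the row of its trial cell is still at home.

So the trace stops at a link. The home of this link is in the zone, so its row is an arc. Expand the link. The two new traces stop in the zone, and outside the exposed columns, because the zones are disjoint and $j$ is not looped. They cannot stop at an empty column or a zero column, for the reasons just given. Hence they stop at two different links.

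Doing this for all $m$ cells gives $2m$ different *initial* links. Their columns are not exposed, and each is within distance $\rho$ of an anchor.

Let $Y$ consist at first of the initial links. Expand each member of $Y$ once, in the cycle in which it was first found. Whenever a trace stops at a link in a column that is not exposed, add that link to $Y$. Let $\sigma$ be the final size of $Y$.

Both points of a link are low in the cycle in which it is found. By Lemma 3(c), a cycle has $\tilde O(KB)$ low columns that are not idle. Remark 1(a) and the bound on links between idle columns give

$$1\le\sigma\le\tilde O(T_0KB)=\tilde O(K^{19/2}). \tag{13}$$

**Step 4. The links form few clusters.**

Join two points of links of $Y$ if their distance is at most $4\rho$, and call the resulting components *clusters*. A cluster is *free* if none of its points is within distance $4\rho$ of an anchor. Let $f_0$ count the free clusters consisting of an idle column, and let $f$ count the other free clusters.

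The column of an initial link is never in a free cluster. The column of any other link of $Y$ is within distance $\rho$ of the home of a link of $Y$. So every free cluster contains such a home. Consider the expansion of that link. Its traces cannot stop in an exposed column or in a zero column that is not idle. Two cases remain.

*Some trace stops in an empty column.* Then a center lies within distance $2\rho$ of the home. This center is in the zone of no trial cell, since the cluster is free. It cannot serve two different clusters in this way. Hence at most $q$ free clusters fall under this case. None is an idle column, because idle columns are never empty.

*Every trace stops at a link of $Y$.* If the home is idle, the cluster contains the column of at least one noninitial link. Otherwise the row is an arc, and the cluster contains the columns of at least two.

There are $\sigma-2m$ noninitial links. Using (12), we obtain

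$$2f+f_0\le2q+\sigma-2m<\sigma. \tag{14}$$

**Step 5. No such set exists.**

Condition on the reference basis, the special rows, and all cells in exposed columns. This determines the anchors. The loose cells of ordinary rows in the other columns remain independent, and each is cheap with probability at most $L$.

We count the lists of $\sigma$ distinct such cells that satisfy (13) and (14). A list is determined by its $2\sigma$ points, since an ordinary row is determined by its home. Specify one point of each free cluster directly, in at most $n$ ways, or at most $Z$ ways for an idle cluster. Specify every other point by naming an anchor or another point within distance $4\rho$, along a spanning forest, and then giving its position in that neighborhood. By (13) and Theorem 1(c), this can be done in at most $W=K^{35/2}\log^Cn$ ways, for a constant $C$.

There are at most $3^{2\sigma}$ ways to decide how each point is specified. Also $Z\le\sqrt{nW}$ and $W\le n$. So (14) gives

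$$n^fZ^{f_0}W^{2\sigma-f-f_0}\le W^{2\sigma}(n/W)^{f+f_0/2}\le\bigl(W^{3/2}n^{1/2}\bigr)^\sigma .$$

The probability that some such list consists of cheap cells is at most

$$\sum_{\sigma\ge1}\bigl(9W^{3/2}n^{1/2}L\bigr)^\sigma .$$

Since $9W^{3/2}n^{1/2}L=\tilde O(n^{-1/72})$, the sum tends to zero. This calculation makes no reference to a schedule, so it excludes all short schedules that block more than $K$ cells. ∎

### 5. Completion of the Proof

Lemmas 4 and 5 show that, for exponential costs, w.h.p. no short schedule exists.

For uniform costs, compare the laws of $\min(c_{ij},L)$ in the two models. Their densities on $[0,L)$ differ by $O(L)$, and their atoms at $L$ differ by $O(L^2)$. The squared Hellinger distance is thus $O(L^3)$ for one cell, and $O(n^2L^3)=o(1)$ for the matrix. The two matrices can therefore be coupled so that w.h.p. they have the same cheap cells with the same costs.

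The proof of Remark 1 uses only cheap cells, so its conclusions hold for both matrices. In a schedule for the uniform matrix, all prices lie in $[0,L/2]$, and every row has a cost at most $L/2$. At these prices, only cheap cells can attain a row maximum in either matrix. The schedule is therefore also a schedule for the exponential matrix. We have proved the following.

THEOREM 2. *Let the costs of AP be independent, and either all exponential with mean 1 or all uniform on $[0,1]$. With probability tending to 1 as $n\to\infty$, every schedule satisfying (S1)–(S3) has more than $n^{1/110}$ cycles.*

## III. COMPUTATIONAL CONSIDERATIONS

We now relate Theorem 2 to the implementation described in Section III of [9].

1. *The collective root.* With this modification the prices of the $J_2$ columns stay at zero. Take $v^t$ to be the shortest path prices of cycle $t$, extended to $J_0$ by $v_j=\min_i(c_{ij}-u_i)$, where the $u_i$ are the row dual variables. This is the largest vector that fits $x^{t-1}$ and is zero on $J_2$. The preceding price vector also has these two properties, so prices never fall. The augmentations use only cells of zero reduced cost. Every run is therefore a schedule.

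2. *Choice of columns.* A schedule may be chosen after inspecting the whole matrix. The bound thus covers enforcing as many columns as possible, postponing columns, and looking any number of cycles ahead. It also covers nondecreasing prices other than shortest path prices, provided that (S2) holds.

3. *Initial reduction.* One may subtract the row minima and then the column minima, and move surplus rows to the new zeros. This is itself one cycle of a schedule, so it lowers the bound by at most one.

4. *Running time.* If the basis is rebuilt by a dense $\Theta(n^2)$ computation in every cycle, the total time is $\Omega(n^{2+1/110})$ w.h.p. Karp's algorithm [10] has expected time $O(n^2\log n)$ on the same problems. Reusing parts of the basis, as [9] suggests, changes the work per cycle. For that implementation we assert only the bound on the number of cycles.

5. *The worst case.* Constructed problems are much easier to handle than random ones. Take $c_{ij}=ij$, essentially the matrix of [12]. All rows start in column 1. While row $i$ remains there with another row, (S2) forces $v_j\le i(j-1)$. Only the row of smallest index can attain equality for some $j\ge2$. So every schedule has at least $n-1$ cycles, which matches the upper bound in [9].

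## IV. CONCLUDING REMARKS

Theorem 2 is asymptotic, and its exponent is far too small to say anything about problems of practical size. The averages reported in [9] rise from about 2.1 cycles at $n=20$ to about 4.6 at $n=100$. Such data cannot distinguish a logarithm from a power. For continuous uniform or exponential costs, the theorem rules out every polylogarithmic bound. We have not determined the correct exponent, either for the best schedule or for any particular rule.

Three limits of the result should be kept in mind. First, the experiments in [9] used integer costs from a fixed range, and our proof does not treat the many ties that such costs produce when $n$ is large. Second, it does not cover the variant in which one $J_2$ column is the root and the prices of the others move. Third, it does not cover methods that relax complementary slackness or release satisfied constraints, such as the scaling algorithms of [7] and [8].

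These last two limits indicate where an improvement must be sought. Starting from the row minima, a relaxation method cannot reach a polylogarithmic number of cycles on these random problems by selecting its paths more carefully. It must also change the rule for the prices or the kind of reassignment that a cycle may make.
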